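\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathsf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mk}{\leftrightarrow}
\newcommand{\Rb}{\bar{R}}
\newcommand{\tup}{\theta_{\epsilon}^{\uparrow}}
\newcommand{\tdn}{\theta_{\epsilon}^{\downarrow}}
\newcommand{\tint}{\theta_{\epsilon}^{\mathrm{int}}}
\newcommand{\tc}{\theta_{\mathrm{c}}}
\newcommand{\hb}{h_{\mathrm{b}}}
\allowdisplaybreaks[4]

\begin{document}
\title{Who Should Speak First in\\ Cooperative Multi-Sensor Detection?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sensors that overhear each other help a detector to test against independence under expected-rate constraints. The optimal exponent is known when the observations form a Markov chain and the less informed sensor speaks first. We ask whether this is the right order. For nondegenerate Gaussian chains it never is. We find the exponent of the reversed order in closed form, and show that it is strictly larger at all positive rates and that no interactive protocol improves on it. The same holds for a chain of $K$ Gaussian sensors whose rates exceed explicit thresholds. When two sensors and the detector observe a hidden Gaussian source in independent Gaussian noises, we find the exponents of both orders and show that the better one is optimal among all protocols. For finite-alphabet chains with a positive sensor pmf and rates below saturation, we determine when two sensors can match a single sensor that has their total rate. For binary chains, either order can be strictly better.
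\end{abstract}

\section{Introduction}

In a wireless sensor network, a message meant for the decision center is also heard by other sensors, which can adapt their own messages to it. The designer must then choose the order in which the sensors speak. We study this choice for testing against independence \cite{AC}, where the type-I error probability may not exceed $\epsilon$ and the type-II error exponent is to be maximized.

Zhao and Lai \cite{ZL} studied overhearing sensors with a prescribed order under maximum-rate constraints. Hamad, Wigger, and Sarkiss \cite{HWS}, building on \cite{SW}, found the optimal exponent under expected-rate constraints when the observations $X_1,X_2$ of the sensors and $Y$ of the detector satisfy
\begin{equation}\label{eq:chain}
X_1\mk X_2\mk Y
\end{equation}
and Sensor 1 speaks first. Their exponent is the fixed-length one at the boosted rates $\Rb_k\triangleq R_k/(1-\epsilon)$. Under \eqref{eq:chain}, however, the cooperation link leads to the sensor that already knows everything relevant to $Y$. We ask what happens if the link is turned around, and whether a longer conversation does better still.

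The closest related results are in source coding. Kaspi and Berger \cite{KB} introduced the scheme in which a first encoder bins its description against the observation of a second. Prabhakaran, Ramchandran, and Tse \cite{PRT} showed that interaction does not reduce the \emph{sum} rate in the Gaussian CEO problem. Vera, Rey Vega, and Piantanida \cite{VRP} studied the mutual information between the conversation and $Y^n$, which is our problem with vanishing $\epsilon$. Their inner bound is tight for two messages if $X_1\mk Y\mk X_2$, or if \eqref{eq:chain} holds and Sensor~1 starts. They obtain no matching bounds for more messages, and they leave the choice of order aside \cite[Remark~2]{VRP}.

In this paper, we answer both questions for Gaussian chains, at all positive rates and for all $\epsilon\in(0,1)$. Let $\rho$ be the correlation of $X_1$ and $X_2$. The optimal exponent is a decreasing function of a residual variance $D$ of $X_2$. For the order of \cite{HWS} and for the reversed order, respectively, this variance is
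\begin{align}
D^{\uparrow}&=2^{-2\Rb_2}\big(1-\rho^2+\rho^2 2^{-2\Rb_1}\big),\label{eq:Dup}\\
D^{\downarrow}&=2^{-2\Rb_2}\max\big\{2^{-2\Rb_1},\nonumber\\
&\hspace{2.4cm}1-\rho^2+\rho^2 2^{-2(\Rb_1+\Rb_2)}\big\}.\label{eq:Ddn}
\end{align}
Thus the better informed sensor should speak first. It can then send only part of its description and let the other sensor decode and send the rest. No protocol does better, whatever its number of rounds. We also treat longer chains at sufficiently high rates, a Gaussian model without \eqref{eq:chain}, and finite alphabets, where our answer is partial.

Our converses condition on the event that the detector accepts, in the spirit of the changes of measure in \cite{TW,HWS}. Given the transcript, this event is a product set. A two-sided form of Courtade's entropy power inequality \cite{Courtade}, which we prove in full, therefore applies directly under the changed measure. This handles interaction and a non-vanishing $\epsilon$ in one step.

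\textit{Notation:}
We mostly follow \cite{EGK}. Logarithms are to base~2, $\hb$ is the binary entropy function, and $a*b\triangleq a(1-b)+b(1-a)$. We write $X_{[k:j]}\triangleq(X_k,\dots,X_j)$ and $X\triangleq X_{[1:K]}$, and $X_0$ is a constant. The entropy power of $A^n$ given $V$ is $N(A^n|V)\triangleq 2^{2h(A^n|V)/n}/(2\pi e)$.

\section{System Model}

There are $K\ge2$ sensors. Sensor $k$ observes $X_k^n$ and the detector observes $Y^n$, where
\begin{align}
&\text{under }\mathcal H=0:\quad (X^n,Y^n)\sim\text{i.i.d. }P_{XY};\\
&\text{under }\mathcal H=1:\quad (X^n,Y^n)\sim\text{i.i.d. }P_{X}\cdot P_Y.
\end{align}
Every transmitted bit is heard by all terminals. A \emph{protocol} is a binary tree in which each internal node belongs to one sensor. That sensor sends a bit, which is a function of its observation, and the bit selects the next node. The \emph{transcript} $\Pi$ is the leaf that is reached. The string $\M_k$ of all bits sent by Sensor $k$ must satisfy
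\begin{equation}\label{eq:rate}
\limsup_{n\to\infty}\tfrac1n\E[\mathrm{len}(\M_k)]\le R_k .
\end{equation}
A protocol is \emph{ascending} if the sensors send one message each in the order $1,\dots,K$, and \emph{descending} if they do so in the order $K,\dots,1$. The detector computes $\hat{\mathcal H}$ from $(\Pi,Y^n)$. Its error probabilities are $\alpha_n\triangleq\Pr[\hat{\mathcal H}=1|\mathcal H=0]$ and $\beta_n\triangleq\Pr[\hat{\mathcal H}=0|\mathcal H=1]$. Throughout, $\epsilon\in(0,1)$ and all $R_k>0$.

\begin{definition}
An exponent $\theta$ is \emph{$\epsilon$-achievable} if some sequence of protocols and detectors satisfies \eqref{eq:rate}, $\alpha_n\le\epsilon$ for all large $n$, and $\liminf_n\frac1n\log\frac1{\beta_n}\ge\theta$. The suprema of such $\theta$ over ascending, descending, and all protocols are denoted $\tup$, $\tdn$, and $\tint$.
\end{definition}

\begin{remark}
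Ascending protocols with $K=2$ form the setup of \cite{HWS}, up to $o(n)$ bits of expected length, which suffice to make the messages prefix-free. For finite alphabets and under \eqref{eq:chain}, \cite[Theorem~1]{HWS} states that
\begin{equation}\label{eq:HWS}
\tup=\max_{\substack{P_{U_1|X_1},\,P_{U_2|U_1X_2}\colon\\ I(U_1;X_1)\le\Rb_1,\ I(U_2;X_2|U_1)\le\Rb_2}} I(U_1U_2;Y).
\end{equation}
\end{remark}

\section{Main Results}

A \emph{Gaussian chain} is a jointly Gaussian Markov chain $X_1\mk\cdots\mk X_K\mk Y$ with zero means and unit variances, whose correlations $\tau_k\triangleq\E[X_kY]$ satisfy $0<\tau_1<\dots<\tau_K<1$. We set $\tau_0\triangleq0$.

\begin{thm}\label{thm:two}
For a Gaussian chain with $K=2$, $\rho=\E[X_1X_2]$, and $\tau=\tau_2$,
\begin{align}
\tup&=-\tfrac12\log\big(1-\tau^2+\tau^2D^{\uparrow}\big),\label{eq:twoup}\\
\tint=\tdn&=-\tfrac12\log\big(1-\tau^2+\tau^2D^{\downarrow}\big),\label{eq:twodn}
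\end{align}
with $D^\uparrow$ and $D^\downarrow$ as in \eqref{eq:Dup} and \eqref{eq:Ddn}. In particular, $\tdn>\tup$.
\end{thm}

For longer chains, let $S_k\triangleq\Rb_k+\dots+\Rb_K$ and $S_{K+1}\triangleq0$.

\begin{thm}\label{thm:K}
For every Gaussian chain,
\begin{align}
2^{-2\tup}&=1-\tau_K^2+\sum_{k=1}^K(\tau_k^2-\tau_{k-1}^2)2^{-2S_k},\label{eq:Kup}\\
2^{-2\tint}&\ge1-\tau_K^2+\sum_{k=1}^K(\tau_k^2-\tau_{k-1}^2)2^{-2(S_k+S_{k+1})}.\label{eq:Kdn}
\end{align}
If moreover
\begin{equation}\label{eq:thr}
\Rb_k\ge I(X_k;X_{k+1}|X_{k-1}),\qquad 1\le k<K,
\end{equation}
then \eqref{eq:Kdn} holds with equality and $\tint=\tdn>\tup$.
\end{thm}

We next drop the chain. \emph{Gaussian test channels} are variables $U_k=\sqrt{\gamma_k}X_k+G_k$, where $\gamma_k\ge0$ and the $G_k$ are standard Gaussians, independent of each other and of the sources.

\begin{thm}\label{thm:hidden}
Let $K=2$, $X_k=Z+W_k/\sqrt{s_k}$, and $Y=\tau Z+\sqrt{1-\tau^2}\,W_0$, where $Z,W_0,W_1,W_2$ are independent standard Gaussians, $s_1,s_2>0$, and $\tau\in(0,1]$. Then $\tdn$ is the maximum of $I(U_1U_2;Y)$ over Gaussian test channels with
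\begin{subequations}\label{eq:KB}
\begin{align}
\Rb_1&\ge I(U_1;X_1|U_2),\label{eq:KB1}\\
\Rb_2&\ge I(U_2;X_2|X_1),\label{eq:KB2}\\
\Rb_1+\Rb_2&\ge I(U_1U_2;X_1X_2).\label{eq:KB3}
\end{align}
\end{subequations}
Exchanging the indices gives $\tup$, and
\begin{equation}\label{eq:max}
\tint=\max\{\tup,\tdn\}.
\end{equation}
If $s_1=s_2$, it is optimal to let the sensor with the smaller rate speak first.
\end{thm}

For finite alphabets, define
\begin{equation}\label{eq:tc}
\tc(R)\triangleq\max_{P_{U|X_2}\colon I(U;X_2)\le R}I(U;Y).
\end{equation}
By \cite{SW}, Sensor 2 alone attains $\tc(S_1)$ if it is given the total rate $R_1+R_2$.

\begin{thm}\label{thm:finite}
Let $K=2$, let the alphabets be finite, and assume \eqref{eq:chain}, $P_{X_1X_2}>0$, and $\tc(S_1)<I(X_2;Y)$. Then $\tup<\tc(S_1)$ and $\tint\le\tc(S_1)$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $\tdn=\tc(S_1)$;
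\item[(ii)] $\tint=\tc(S_1)$;
\item[(iii)] some maximizer in \eqref{eq:tc} for $R=S_1$ satisfies $I(U;X_2|X_1)\le\Rb_2$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}[Proof of Theorems \ref{thm:two}--\ref{thm:finite}]
See Section~\ref{sec:ach} for the direct parts and Sections~\ref{sec:conv} and~\ref{sec:convfin} for the converses.
\end{IEEEproof}

\begin{remark}
Under the constraints $\mathrm{len}(\M_k)\le nR_k$, Theorems~\ref{thm:two}--\ref{thm:hidden} hold with $R_k$ in place of $\Rb_k$, so the strong converse holds. It suffices to omit the set $\mathcal S_n$ in Section~\ref{sec:ach} and to use these constraints in \eqref{eq:cut}. In this form, \eqref{eq:twoup} is the known exponent of sensors that do not overhear each other at all \cite{Oohama97,RW}. Under fixed-length coding, the link of \cite{HWS} is thus useless for a Gaussian chain, whereas the reversed link is as good as unlimited interaction.
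\end{remark}

We do not determine $\tdn$ or $\tint$ for $K\ge3$ when \eqref{eq:thr} fails, nor for finite alphabets when (iii) fails.

\subsection{Comparing the Two Orders}

Take a Gaussian chain with $\rho^2=0.8$ and $\tau^2=0.95$, and let $\epsilon=0.07$ and $R_1=R_2=0.93$. In the ascending order, variable-length coding raises the exponent from $1.32$ to $1.39$. Reversing the order raises it to $1.60$.

Now let $X_1$ be a uniform bit, and let $P_{X_2|X_1}$ and $P_{Y|X_2}$ be binary symmetric with crossover probabilities $p,q\in(0,\frac12)$. We use Mrs.\ Gerber's lemma \cite{WZ}: the function $x\mapsto\hb(q*\hb^{-1}(x))$ is strictly increasing and strictly convex. Up to relabeling, the example of \cite{HWS} has $p=0.25$ and $q=0.05$. At $(\Rb_1,\Rb_2)=(0.1,0.4)$, the binary symmetric maximizer in \eqref{eq:tc} has $I(U;X_2|X_1)\approx0.387$. Theorem~\ref{thm:finite} thus gives $\tint=\tdn\approx0.39$, whereas two applications of the lemma to \eqref{eq:HWS} give $\tup<0.34$. In contrast to the Gaussian case, the comparison can also go the other way.

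\begin{remark}
For the binary chain with $R_1\ge1$ and $0<R_2<\hb(p)$, we have $\tdn<\tup$ for all sufficiently small $\epsilon$.
\end{remark}
\begin{IEEEproof}
Define $\delta\in(0,p)$ by $\hb(\delta)=\hb(p)-R_2$. In \eqref{eq:HWS}, take $U_1=X_1$ and let $U_2$ be the rate-distortion optimal description of $X_1\oplus X_2$ at Hamming distortion $\delta$. This gives $\tup\ge1-\hb(q*\delta)$ for every $\epsilon$.

For a descending protocol, data processing gives $(1-\epsilon)\log\frac1{\beta_n}-1\le I(\Pi;Y^n)\le I(\M_2X_1^n;Y^n)$. As in the Wyner--Ziv converse, $U_t\triangleq(\M_2,X_2^{t-1},X_1^{t-1},X_{1,t+1}^n)$ satisfies $U_t\mk X_{2,t}\mk(X_{1,t},Y_t)$ and
\begin{align*}
I(\M_2X_1^n;Y^n)&\le\textstyle\sum_t I(U_tX_{1,t};Y_t),\\
H(\M_2)\ge I(\M_2;X_2^n|X_1^n)&=\textstyle\sum_t I(U_t;X_{2,t}|X_{1,t}).
\end{align*}
So $(1-\epsilon)\tdn$ is at most the maximum of $I(UX_1;Y)$ over $P_{U|X_2}$ with $I(U;X_2|X_1)\le R_2$. This maximum is attained, by the support lemma \cite[Appendix~C]{EGK}, and does not depend on $\epsilon$. It suffices to show that it is below $1-\hb(q*\delta)$.

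Let $\xi\triangleq\Pr[X_2=1|U,X_1]$. Then $\E[\hb(\xi)]\ge\hb(\delta)$, so $I(UX_1;Y)=1-\E[\hb(q*\xi)]\le1-\hb(q*\delta)$, and equality requires $\xi\in\{\delta,1-\delta\}$ almost surely. Given $U=u$, the log-odds of $\xi$ equal $\ell(u)\pm\log\frac{1-p}{p}$ for some $\ell(u)$, and both signs have positive probability. The two values have the same modulus only if $\ell(u)\in\{0,\pm\infty\}$. Then $\xi\in\{0,p,1-p,1\}$, so equality is impossible.
\end{IEEEproof}

\section{Achievability Proof}\label{sec:ach}

We combine a $K$-sensor version of the binning in \cite{KB,VRP} with the early termination in \cite{SW,HWS}.

\begin{lemma}\label{lem:ach}
Let $(X,Y,U_{[1:K]})\sim P_{XY}\prod_kP_{U_k|X_k}$. Assume either finite alphabets and a nonconstant $X_K$, or Gaussian sources and test channels as above. If, for all $1\le k\le j\le K$,
\begin{equation}\label{eq:cond}
\Rb_k+\dots+\Rb_j\ge I\big(U_{[k:j]};X\,\big|\,U_{[j+1:K]},X_{k-1}\big),
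\end{equation}
then $\tdn\ge I(U_{[1:K]};Y)$.
\end{lemma}

For $K=2$, conditions \eqref{eq:cond} are exactly \eqref{eq:KB}. The lemma thus gives the direct part of Theorem~\ref{thm:hidden}. With $U_2=U$ and a constant $U_1$, it gives (iii)$\Rightarrow$(i) in Theorem~\ref{thm:finite}.

We first prove it for finite alphabets. By discarding an arbitrarily small fraction of the samples, we may assume that \eqref{eq:cond} holds strictly for some rates $R_k'<\Rb_k$. Fix a small $\mu>0$. For $k=K,\dots,1$ and each tuple $m_{[k+1:K]}$, draw $2^{n(I(U_k;X_k|U_{[k+1:K]})+\mu)}$ codewords $u_k^n(m_k|m_{[k+1:K]})$ by superposition, according to $P_{U_k|U_{[k+1:K]}}$. Assign to each tuple $m_{[k:K]}$ an independent uniform hash of $\lfloor nR_k'\rfloor$ bits. Choose sets $\mathcal S_n$ with $\Pr[X_K^n\in\mathcal S_n]\to\epsilon-\mu$.

\noindent\underline{Sensor $K$}: It sends one bit that tells whether $x_K^n\in\mathcal S_n$. If so, the protocol ends. If not, it picks an index $m_K$ whose codeword is jointly typical with $x_K^n$, and sends the hash of $m_K$.

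\noindent\underline{Sensor $k<K$}: It looks for the unique tuple $m_{[k+1:K]}$ that agrees with all hashes heard so far and whose codewords are jointly typical with $x_k^n$. It picks an index $m_k$ whose codeword is jointly typical with these sequences, and sends the hash of $m_{[k:K]}$.

\noindent\underline{Detector}: If the protocol ended after one bit, it declares $\hat{\mathcal H}=1$. Otherwise it decodes $m_{[1:K]}$ in the same way, without using $y^n$. It declares $\hat{\mathcal H}=0$ exactly when the decoded codewords are jointly typical with $y^n$.

A default index is used whenever a search fails.

\subsection{Analysis}

Let $\mathcal H=0$, and consider the scheme without $\mathcal S_n$ and with the correct earlier indices given to each sensor. By the covering and Markov lemmas \cite{EGK}, applied for $k=K,\dots,1$, all selected codewords are jointly typical with $(X^n,Y^n)$ with probability tending to one.

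Consider now the terminal that decodes $m_{[k:K]}$, and wrong tuples whose last wrong entry is $m_j$. Among the tuples with the correct $m_{[j+1:K]}$, the expected number that are typical with $X_{k-1}^n$ has exponent at most
\begin{equation*}
\sum_{i=k}^jI(U_i;X_i|U_{[i+1:K]})-I(U_{[k:j]};X_{k-1}|U_{[j+1:K]})+\delta(\mu),
\end{equation*}
where $\delta(\mu)\to0$ as $\mu\to0$. This is the right-hand side of \eqref{eq:cond} plus $\delta(\mu)$. Each such wrong tuple matches the hashes of Sensors $k,\dots,j$ with probability at most $2^{K-n(R_k'+\dots+R_j')}$. Hence, for small $\mu$, all terminals decode correctly with probability tending to one, and some realization of the code has $\alpha_n\le\epsilon-\mu+o(1)$.

Under $\mathcal H=1$, the decoded codewords are independent of $Y^n$. So every realization has $\beta_n\le2^{-n(I(U_{[1:K]};Y)-\delta(\mu))}$. Finally, $\frac1n\E[\mathrm{len}(\M_k)]\to(1-\epsilon+\mu)R_k'$, which is below $R_k$ for small $\mu$.

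In the Gaussian case, round $X_k$ toward zero on a finite grid before applying the test channel, and quantize $U_k$ and $Y$. The right-hand side of \eqref{eq:cond} equals
\begin{equation*}
\sum_{i=k}^j\big[I(U_i;X_i)-I(U_i;U_{[i+1:K]},X_{k-1})\big].
\end{equation*}
The terms $I(U_i;X_i)$ do not exceed their Gaussian values, because rounding does not increase the second moment. The subtracted terms and $I(U_{[1:K]};Y)$ are lower semicontinuous under weak convergence. Refining the grids thus proves Lemma~\ref{lem:ach}.

\subsection{Choosing the Test Channels for a Gaussian Chain}

Set $X_{K+1}\triangleq Y$, $\tau_{K+1}\triangleq1$, and $\rho_k\triangleq\tau_{k-1}/\tau_k$. Thus $\rho_1=0$, and $\rho_k$ is the correlation of $X_{k-1}$ and $X_k$ for $k\ge2$.

For the ascending order, choose $\gamma_1,\dots,\gamma_K$ successively so that $I(U_k;X_k|U_{[1:k-1]})=\Rb_k$. Lemma~\ref{lem:ach} applies with the labels reversed. With $\Rb_{K+1}\triangleq0$ and a constant $U_{K+1}$, the variances $D_k\triangleq\Var(X_k|U_{[1:k]})$ satisfy
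\begin{equation}\label{eq:recup}
D_k=2^{-2\Rb_k}(1-\rho_k^2+\rho_k^2D_{k-1}),\quad 1\le k\le K+1.
\end{equation}
The attained exponent is $-\frac12\log D_{K+1}$, and $D_{K+1}$ equals the right-hand side of \eqref{eq:Kup}.

For the descending order, let $U\triangleq U_{[1:K]}$, $D_k\triangleq\Var(X_k|U)$, and $r_k\triangleq I(U;X_k|X_{k-1})$, so that $r_{K+1}=0$. Given $(X_{k-1},U)$, the variable $X_k$ has variance $(1-\rho_k^2)2^{-2r_k}$, and its mean has slope $\rho_k2^{-2r_k}$ in $X_{k-1}$. Therefore
\begin{equation}\label{eq:recdn}
D_k=(1-\rho_k^2)2^{-2r_k}+\rho_k^22^{-4r_k}D_{k-1}.
\end{equation}
Let $T_k\triangleq\sum_{j\ge k}r_j$. Multiplying \eqref{eq:recdn} by $\tau_k^22^{-4T_{k+1}}$ and summing over $1\le k\le K+1$ gives
\begin{equation}\label{eq:unroll}
D_{K+1}=1-\tau_K^2+\sum_{k=1}^K(\tau_k^2-\tau_{k-1}^2)2^{-2(T_k+T_{k+1})}.
\end{equation}

By the Markov property, $T_k=I(U_{[k:K]};X|X_{k-1})$, which depends only on $\gamma_k,\dots,\gamma_K$. It is continuous and unbounded in $\gamma_k$. At $\gamma_k=0$ it equals $0$ if $k=K$, and otherwise
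\begin{equation*}
T_{k+1}+I(U_{[k+1:K]};X_k|X_{k-1})\le T_{k+1}+I(X_{k+1};X_k|X_{k-1}).
\end{equation*}
Under \eqref{eq:thr}, we can thus choose $\gamma_K,\dots,\gamma_1$ successively so that $T_k=S_k$ for all $k$. Conditions \eqref{eq:cond} then hold, since by data processing their right-hand side is
\begin{equation*}
T_k-I(U_{[j+1:K]};X|X_{k-1})\le T_k-T_{j+1}=S_k-S_{j+1}.
\end{equation*}
So the bound \eqref{eq:Kdn} is attained.

For $K=2$ and arbitrary rates, choose $\gamma_2$ so that $T_2=S_2$. If $I(U_2;X_2)\le S_1$, we can choose $\gamma_1$ so that $T_1=S_1$, and $D_2$ is given by the second term in \eqref{eq:Ddn}. Otherwise, set $\gamma_1=0$ and lower $\gamma_2$ until $I(U_2;X_2)=S_1$. Then \eqref{eq:KB} holds and $D_2=2^{-2S_1}$. In both cases $D_2\le D^{\downarrow}$. \hfill$\blacksquare$

\section{Converse Proof to Theorems \ref{thm:two}--\ref{thm:hidden}}\label{sec:conv}

Fix a sequence of protocols and detectors that $\epsilon$-achieves $\theta$. Let $P$ be the law of all source sequences under $\mathcal H=0$, including $Z^n$ in the case of Theorem~\ref{thm:hidden}. Define
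\begin{equation}
Q\triangleq P(\,\cdot\,|\hat{\mathcal H}=0).
\end{equation}
Then $Q\le P/(1-\epsilon)$ and $D(Q\|P)\le\log\frac1{1-\epsilon}$. The inputs that lead to a leaf $\pi$ form a product set $\mathcal A_{1,\pi}\times\dots\times\mathcal A_{K,\pi}$. Let $\mathcal B_\pi$ be the set of $y^n$ accepted at this leaf. Then
\begin{equation}\label{eq:box}
Q(\,\cdot\,|\Pi=\pi)=P(\,\cdot\,|\mathcal A_{1,\pi}\times\dots\times\mathcal A_{K,\pi}\times\mathcal B_\pi).
\end{equation}

\subsection{Bounding the Rates and the Exponent}\label{sec:rates}

Fix the observations $X_{\mathcal J}^n$ of a set $\mathcal J$ of sensors. The bits sent by the other sensors then form a prefix-free code for $\Pi$, so
\begin{equation}\label{eq:cut}
H_Q(\Pi|X_{\mathcal J}^n)\le\sum_{k\notin\mathcal J}\E_Q[\mathrm{len}(\M_k)]\le n\sum_{k\notin\mathcal J}\Rb_k+o(n).
\end{equation}
We may therefore pass to a subsequence along which
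\begin{equation}
d(E|F)\triangleq\lim\tfrac1nI_Q(\Pi;E^n|F^n)
\end{equation}
exists for all tuples $E,F$ of source components. These limits are nonnegative and obey the chain rule. By \eqref{eq:cut},
\begin{equation}\label{eq:dcut}
d(E|X_{\mathcal J})\le\textstyle\sum_{k\notin\mathcal J}\Rb_k ,
\end{equation}
and in particular $d(E|X)=0$.

Since $Q_{Y^n|\pi}$ is supported on $\mathcal B_\pi$, we have $D(Q_{Y^n|\pi}\|P_Y^n)\ge-\log P_Y^n(\mathcal B_\pi)$. By Jensen's inequality,
\begin{align*}
\beta_n&=\textstyle\sum_\pi P(\pi)P_Y^n(\mathcal B_\pi)\ge(1-\epsilon)\sum_\pi Q(\pi)P_Y^n(\mathcal B_\pi)\\
&\ge(1-\epsilon)\,2^{-I_Q(\Pi;Y^n)-D(Q_{Y^n}\|P_Y^n)},
\end{align*}
and hence
\begin{equation}\label{eq:theta}
\theta\le d(Y).
\end{equation}

So far the sources were arbitrary. Now let $E$ be a Gaussian tuple with density $p_E$. Then $-\frac1n\log p_E^n(E^n)\to h(E)$ in $L^1(P)$, and thus also under $Q\le P/(1-\epsilon)$. Since $h_Q(E^n)=\E_Q[-\log p^n_E(E^n)]-D(Q_{E^n}\|P_E^n)$, we obtain $\frac1nh_Q(E^n|\Pi)\to h(E)-d(E)$. For a scalar $E$ such that $(E,F)$ has a density, this gives
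\begin{equation}\label{eq:N}
N_Q(E^n|F^n,\Pi)\to\Var(E|F)\,2^{-2d(E|F)}.
\end{equation}
The same holds when $\Pi$ is replaced by an initial part of the transcript, both here and in the definition of $d$.

\subsection{An Entropy Power Inequality}

\begin{lemma}\label{lem:epi}
Let $\phi(a,b)\propto e^{-c_1a^2-c_2b^2+cab}$ be a Gaussian density with $c>0$. Suppose that, given $V=v$, the pair $(A^n,B^n)$ has density $f_v(a^n)g_v(b^n)\prod_t\phi(a_t,b_t)$, where $f_v,g_v\ge0$ are bounded. Assume that the entropies below are finite. Then
\begin{multline}\label{eq:epi1}
N(A^n|V)\ge N(A^n|B^nV)\\+c^2N(A^n|B^nV)^2N(B^n|V),
\end{multline}
or equivalently,
\begin{equation}\label{eq:epi2}
\frac1{N(A^n|B^nV)}\ge\frac1{N(A^n|V)}+c^2N(B^n|A^nV).
\end{equation}
\end{lemma}

Courtade \cite[Theorem~2]{Courtade} proved this inequality when $B^n$ is the output of a Gaussian channel with input $A^n$ and $V$ is generated from $B^n$. That case covers neither interaction nor conditioning on acceptance. Below, Step~1 uses Kaspi's auxiliary variable \cite{Kaspi}. The bound in Step~2 is a one-dimensional form of the inverse log-Sobolev inequality of \cite{AKSW}, expressed through the Stein kernel as in \cite{Fathi}. Step~3 adapts Rioul's proof \cite{Rioul} of the classical entropy power inequality.

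\begin{IEEEproof}
\emph{Step 1: Reduction to one dimension.} Both inequalities are equivalent to
\begin{equation}\label{eq:epi3}
2^{-\frac2nI(A^n;B^n|V)}+c^2N(A^n|B^nV)N(B^n|A^nV)\le1.
\end{equation}
The left-hand side is jointly convex in the normalized mutual information and conditional entropies. It decreases in the former and increases in the latter. By Jensen's inequality we may take $V$ constant.

Let $V_t\triangleq(A^{t-1},B_{t+1}^n)$. Given $V_t$, each factor $\phi(a_i,b_i)$ with $i\ne t$ has only one free argument. Integrating out these arguments shows that the conditional density of $(A_t,B_t)$ has the form in the lemma with $n=1$. Moreover, the chain rule gives
\begin{align*}
I(A^n;B^n)&\ge\textstyle\sum_tI(A_t;B_t|V_t),\\
h(A^n|B^n)&\le\textstyle\sum_th(A_t|B_tV_t),\\
h(B^n|A^n)&\le\textstyle\sum_th(B_t|A_tV_t).
\end{align*}
By Jensen's inequality again, it suffices to treat a scalar pair $(A,B)$ with density $f(a)g(b)\phi(a,b)$. We may assume that $f$ and $g$ are smooth and bounded away from zero. Indeed, they are almost everywhere limits of uniformly bounded functions of this kind, and $h(A)$, $h(B)$, $h(A,B)$ converge by dominated convergence.

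\emph{Step 2: A bound on the Stein kernel.} Fix $b$. Let $\nu$, $F$, and $m$ be the density, distribution function, and mean of $A$ given $B=b$. Define
\begin{equation*}
L(a)\triangleq\int_a^\infty(x-m)\nu(x)\,dx>0,\qquad\kappa(a,b)\triangleq\frac{L(a)}{\nu(a)}.
\end{equation*}
Let $\Phi$ be the standard Gaussian distribution function, $w\triangleq\Phi^{-1}\circ F$, and $\psi\triangleq\Phi'\circ w$. Then $\psi'=-w\nu$ and $L'=-(a-m)\nu$, so
\begin{equation}\label{eq:hardy}
\Big(\frac{(a-m)\psi^2}{L}\Big)'=\frac{\psi^2}{L}+\nu\Big(\frac{(a-m)\psi}{L}-w\Big)^2-\nu w^2.
\end{equation}
For $a>m$ we have $L\ge(a-m)(1-F)$. Hence $0\le(a-m)\psi^2/L\le\Phi'(w)^2/(1-\Phi(w))$, which vanishes as $a\to\infty$. The limit $a\to-\infty$ is symmetric. Integrating \eqref{eq:hardy} thus yields
\begin{equation*}
\int\frac{\psi^2}{\nu^2\kappa}\,\nu\,da=\int\frac{\psi^2}{L}\,da\le\int w^2\nu\,da=1.
\end{equation*}
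Note that $\int\nu\log\psi^2\,da=-\log(2\pi e)$. Applying Jensen's inequality and averaging over $b$, we obtain
\begin{equation}\label{eq:stein}
\E[\log\kappa(A,B)]\ge\log N(A|B).
\end{equation}
The left-hand side is finite because $\E[\kappa]=\E[\Var(A|B)]<\infty$.

\emph{Step 3: Transport and rotation.} Let $G,W$ be independent standard Gaussians. Write $B=\Lambda(G)$ and $A=\Psi(B,W)$, where $\Lambda$ and $\Psi(b,\cdot)$ are the smooth increasing quantile maps. Since $\nu(a)\propto f(a)e^{-c_1a^2+cab}$, we have $\partial_b\nu=c(a-m)\nu$ and $\partial_bF=-cL$. Differentiating $F(\Psi(b,w))=\Phi(w)$ in $b$ gives $\partial_b\Psi=c\kappa$. The partial derivatives of $A$ in $G$ and $W$ are therefore
\begin{equation*}
J_1\triangleq c\,\kappa(A,B)\Lambda'(G)>0,\qquad J_2\triangleq\partial_w\Psi(B,W)>0.
\end{equation*}
Let $j_i\triangleq2^{\E[\log J_i]}$. By the change-of-variables formula for entropy and by \eqref{eq:stein},
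\begin{equation}\label{eq:j}
j_1^2\ge c^2N(A|B)^2N(B),\qquad j_2^2=N(A|B).
\end{equation}
Put $j\triangleq(j_1^2+j_2^2)^{1/2}$. The variables $\xi\triangleq(j_1G+j_2W)/j$ and $\eta\triangleq(j_1W-j_2G)/j$ are independent standard Gaussians. For fixed $\eta$, $A$ is an increasing function of $\xi$ with derivative $(j_1J_1+j_2J_2)/j$. Hence
\begin{align*}
h(A|\eta)&=h(\xi)+\log j+\E\Big[\log\Big(\frac{j_1^2}{j^2}\frac{J_1}{j_1}+\frac{j_2^2}{j^2}\frac{J_2}{j_2}\Big)\Big]\\
&\ge h(\xi)+\log j,
\end{align*}
by concavity of the logarithm. Thus $N(A)\ge N(A|\eta)\ge j_1^2+j_2^2$, and \eqref{eq:j} gives \eqref{eq:epi1}.
\end{IEEEproof}

\subsection{Gaussian Chains}

Consider first an arbitrary protocol. For $1\le k\le K+1$, redefine $D_k\triangleq2^{-2d(X_k)}$, $r_k\triangleq d(X_k|X_{k-1})$, and $T_k\triangleq\sum_{j\ge k}r_j$.

By \eqref{eq:box}, the sequences $X_1^n,\dots,X_{K+1}^n$ form a Markov chain under $Q$ given $\Pi$. So \eqref{eq:N} shows that $r_k=d(X_k|X_{[1:k-1]})$. By \eqref{eq:dcut},
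\begin{equation}\label{eq:TS}
r_{K+1}=0,\qquad T_k=d(X_{[k:K]}|X_{[1:k-1]})\le S_k.
\end{equation}
Also by \eqref{eq:box}, each pair $(X_k^n,X_{k-1}^n)$ with $k\ge2$ satisfies the hypothesis of Lemma~\ref{lem:epi} with $V=\Pi$ and $c=\rho_k/(1-\rho_k^2)$. Up to normalization, $f_\pi$ is the probability, given $X_k^n$, that all sequences of index at least $k$ lie in their sets. The factor $g_\pi$ is the corresponding probability for the smaller indices, given $X_{k-1}^n$.

By \eqref{eq:epi1} and \eqref{eq:N}, recursion \eqref{eq:recdn} now holds with ``$\ge$'' (for $k=1$ it is an identity), and so does \eqref{eq:unroll}. Together with \eqref{eq:theta} and \eqref{eq:TS}, this proves \eqref{eq:Kdn}. For $K=2$, we also have $D_2\ge2^{-2S_1}$ by \eqref{eq:dcut}, and $D_3\ge1-\tau^2+\tau^2D_2$. This completes the converse to \eqref{eq:twodn}.

Now let the protocol be ascending, and define $d_k$ like $d$, with $\Pi_k\triangleq\M_{[1:k]}$ in place of $\Pi$. Since $H_Q(\M_k|\Pi_{k-1})\le\E_Q[\mathrm{len}(\M_k)]$,
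\begin{equation}\label{eq:up1}
d_k(X_k)\le d_{k-1}(X_k)+\Rb_k,\qquad 1\le k\le K.
\end{equation}
As $\Pi_k$ is a function of $X_{[1:k]}^n$ and $P$ is a Markov chain,
\begin{equation*}
I_Q(\Pi_k;X_{k+1}^n|X_k^n)\le I_Q(X_{[1:k-1]}^n;X_{k+1}^n|X_k^n)\le D(Q\|P),
\end{equation*}
and so $d_k(X_{k+1}|X_k)=0$. Under $Q$ and given $\Pi_k=v$, the density of $(X_k^n,X_{k+1}^n)$ is proportional to the Gaussian density times $P[\Pi_k=v|x_k^n]\cdot P[\hat{\mathcal H}=0|\Pi_k=v,x_{k+1}^n]$. Lemma~\ref{lem:epi} therefore yields
\begin{equation}\label{eq:up2}
2^{-2d_k(X_{k+1})}\ge1-\rho_{k+1}^2+\rho_{k+1}^22^{-2d_k(X_k)}.
\end{equation}
Set $d_{K+1}\triangleq d_K=d$. By \eqref{eq:up1} and \eqref{eq:up2}, the numbers $2^{-2d_k(X_k)}$ satisfy \eqref{eq:recup} with ``$\ge$''. With \eqref{eq:theta}, this proves the converses to \eqref{eq:twoup} and \eqref{eq:Kup}.

\subsection{A Hidden Gaussian Source}

As in the CEO problem \cite{Oohama05}, we track the rate spent on the observation noises. Define
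\begin{equation*}
r_k\triangleq d(X_k|Z),\quad p_k\triangleq s_k(1-2^{-2r_k}),\quad\lambda\triangleq2^{2d(Z)}\ge1.
\end{equation*}
By \eqref{eq:box}, $X_1^n$, $X_2^n$, and $Y^n$ are independent under $Q$ given $(Z^n,\Pi)$. So \eqref{eq:N} gives $d(X_k|ZX_{3-k})=r_k$ and $d(Y|Z)=d(Y|ZX_1X_2)=0$. Applying \eqref{eq:epi1} to $(Y^n,Z^n)$ and using \eqref{eq:theta},
\begin{equation}\label{eq:h0}
2^{-2\theta}\ge1-\tau^2+\tau^2/\lambda.
\end{equation}
For $\tau=1$, this is just \eqref{eq:theta}.

Next, apply \eqref{eq:epi2} to $(Z^n,X_k^n)$ with $V=\Pi$ and $c=s_k$. Apply it also to $(Z^n,X_2^n)$ with $V=(\Pi,X_1^n)$, which is allowed because conditioning on $X_1^n$ multiplies the density by a bounded function of $z^n$. Since $d(Z|X_1X_2)=0$, we obtain
\begin{align}
(1+s_k)2^{2d(Z|X_k)}&\ge\lambda+s_k-p_k,\label{eq:h1}\\
1+s_1+s_2&\ge(1+s_1)2^{2d(Z|X_1)}+s_2-p_2.
\end{align}
Together these give
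\begin{equation}\label{eq:h2}
\lambda\le1+p_1+p_2.
\end{equation}
Let $\ell_k\triangleq\max\{0,\lambda-1-p_{3-k}\}$. From \eqref{eq:dcut}, \eqref{eq:h1}, and $d\ge0$,
\begin{align}
\Rb_1+\Rb_2&\ge d(ZX_1X_2)=\tfrac12\log\lambda+r_1+r_2,\label{eq:h3}\\
\Rb_k&\ge d(ZX_k|X_{3-k})\nonumber\\
&\ge r_k+\tfrac12\log\Big(1+\frac{\ell_k}{1+s_{3-k}}\Big).\label{eq:h4}
\end{align}

For a descending protocol, we can sharpen the bound on $\Rb_1$. Define $d'$ like $d$, with $\M_2$ in place of $\Pi$, so that $d'\le d$ and $d'(ZX_1|X_2)=0$. Given $\M_2=v$, the pair $(Z^n,X_2^n)$ satisfies the hypothesis of Lemma~\ref{lem:epi}, with factors proportional to $P[\hat{\mathcal H}=0|\M_2=v,z^n]$ and to the indicator of $\M_2=v$. Thus \eqref{eq:epi2} gives $1+s_2\ge2^{2d'(Z)}+s_22^{-2r_2}$, that is, $2^{2d'(Z)}\le1+p_2$. Since $H_Q(\Pi|\M_2)\le n\Rb_1+o(n)$ and $d'(ZX_1X_2)\le d'(Z)+r_2$,
\begin{align}
\Rb_1&\ge d(ZX_1X_2)-d'(ZX_1X_2)\ge r_1+d(Z)-d'(Z)\nonumber\\
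&\ge r_1+\tfrac12\log\Big(1+\frac{\ell_1}{1+p_2}\Big).\label{eq:h5}
\end{align}

It remains to find test channels that meet these bounds. A Gaussian test channel $U_k$ observes $Z$ at the signal-to-noise ratio $q_k=\gamma_ks_k/(\gamma_k+s_k)$, which ranges over $[0,s_k)$. Let $\chi_k(q)\triangleq-\frac12\log(1-q/s_k)$, so that $\chi_k(p_k)=r_k$. Then
\begin{align*}
I(U_1U_2;X_1X_2)&=\tfrac12\log(1+q_1+q_2)+\chi_1(q_1)+\chi_2(q_2),\\
I(U_k;X_k|X_{3-k})&=\chi_k(q_k)+\tfrac12\log\Big(1+\frac{q_k}{1+s_{3-k}}\Big)\triangleq a_k,\\
I(U_k;X_k|U_{3-k})&=\chi_k(q_k)+\tfrac12\log\Big(1+\frac{q_k}{1+q_{3-k}}\Big)\triangleq b_k.
\end{align*}
Consider the segment of pairs with $q_1+q_2=\lambda-1$ and $0\le q_k\le p_k$. It is nonempty by \eqref{eq:h2}. On the whole segment, $I(U_1U_2;Y)\ge\theta$ by \eqref{eq:h0}, and \eqref{eq:KB3} holds by \eqref{eq:h3}. Moreover,
\begin{equation}\label{eq:cover}
a_k\le b_k,\qquad b_1+b_2\le I(U_1U_2;X_1X_2)\le\Rb_1+\Rb_2.
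\end{equation}
The smallest value of $q_k$ on the segment is $\ell_k$. At that endpoint, $a_k\le\Rb_k$ by \eqref{eq:h4}.

For a descending protocol, \eqref{eq:h5} even gives $b_1\le\Rb_1$ at $q_1=\ell_1$, since there $q_1=0$ or $q_2=p_2$. The closed sets $\{b_1\le\Rb_1\}$ and $\{a_2\le\Rb_2\}$ are thus nonempty, and by \eqref{eq:cover} they cover the segment. As the segment is connected, they have a common point. This point satisfies \eqref{eq:KB}, which proves the formula for $\tdn$. The formula for $\tup$ follows by symmetry.

For an arbitrary protocol, the same argument gives a point with $a_1\le\Rb_1$ and $a_2\le\Rb_2$. By \eqref{eq:cover}, it also satisfies $b_1\le\Rb_1$ or $b_2\le\Rb_2$. It is therefore feasible for one of the two orders, which proves \eqref{eq:max}.

Finally, let $s_1=s_2$ and $R_2\le R_1$. Join the point just found to the point $q_1=q_2=(\lambda-1)/2$. By convexity of $\chi_1=\chi_2$, \eqref{eq:KB3} and \eqref{eq:cover} hold along this new segment. At its start $a_2\le\Rb_2$, and at its end $b_1=b_2\le(\Rb_1+\Rb_2)/2\le\Rb_1$. Connectedness again gives a point that satisfies \eqref{eq:KB}, so $\tint=\tdn$. \hfill$\blacksquare$

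\section{Converse Proof to Theorem \ref{thm:finite}}\label{sec:convfin}

The function $\tc$ is concave and nondecreasing, and $\tc(H(X_2))=I(X_2;Y)>\tc(S_1)$. It is thus strictly increasing on $[0,S_1]$.

\subsection{The Ascending Order}

Let $(U_1,U_2)$ attain \eqref{eq:HWS}, so that $I(U_1;X_2)\le I(U_1;X_1)\le\Rb_1$. Suppose that $I(U_1;X_2)=\Rb_1$. Then $U_1\mk X_2\mk X_1$ holds in addition to $U_1\mk X_1\mk X_2$. Since $P_{X_1X_2}>0$, this makes $U_1$ independent of $(X_1,X_2)$, which contradicts $\Rb_1>0$. Hence $I(U_1U_2;X_2)<S_1$, and $\tup\le\tc(I(U_1U_2;X_2))<\tc(S_1)$.

\subsection{Arbitrary Protocols}

We use $Q$ and $d$ from Section~\ref{sec:rates}. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of all else, and let $U\triangleq(\Pi,X_1^{T-1},X_2^{T-1},Y^{T-1},T)$. For every tuple $E$ of source components, the chain rule and the convexity of divergence give
\begin{equation}\label{eq:single}
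D(Q_{E_T|U}\|P_E|Q_U)\ge\tfrac1nD(Q_{E^n|\Pi}\|P_E^n|Q_\Pi),
\end{equation}
with equality for $E=(X_1,X_2,Y)$. The right-hand side tends to $d(E)$. Similarly, $D(Q_{E_T}\|P_E)\le\frac1nD(Q\|P)\to0$.

By the support lemma \cite[Appendix~C]{EGK}, we can bound the alphabet of $U$ independently of $n$, while preserving the law of $(X_{1,T},X_{2,T},Y_T)$ and the finitely many left-hand sides of \eqref{eq:single}. Along a further subsequence, the joint pmf converges. The limit has marginal $P_{X_1X_2Y}$ and satisfies $I(U;E)\ge d(E)$ for all $E$, with equality for the full triple. In particular,
\begin{equation*}
I(U;X_1X_2Y)=d(X_1X_2Y)=d(X_1X_2)\le I(U;X_1X_2).
\end{equation*}
So $U\mk(X_1,X_2)\mk Y$, and by \eqref{eq:chain} also $(U,X_1)\mk X_2\mk Y$. From \eqref{eq:dcut} and \eqref{eq:theta},
\begin{equation}\label{eq:outer}
\begin{gathered}
\theta\le I(U;Y),\qquad I(U;X_1X_2)\le S_1,\\
I(U;X_2|X_1)\le d(X_1X_2)-d(X_1)\le\Rb_2.
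\end{gathered}
\end{equation}
By compactness, such a $U$ also exists for $\theta=\tint$. Therefore $\tint\le\tc(I(U;X_2))\le\tc(S_1)$, which also gives (i)$\Rightarrow$(ii).

If (ii) holds, strict monotonicity forces $I(U;X_2)=S_1$, and so $I(U;X_1|X_2)=0$. Then $U$ is a maximizer in \eqref{eq:tc}, and the last inequality in \eqref{eq:outer} is (iii). \hfill$\blacksquare$

\end{document}
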